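# Sharp Uniqueness Classes for a Backward Stochastic Riccati Equation with Jumps: Poisson versus Brownian Random Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stochastic linear quadratic problem driven by Brownian motions and a Poisson random measure of finite intensity $\lambda$. The coefficients are bounded and random, and the weights have the standard signs. The control does not enter the integrals against those Brownian motions on which the coefficients depend. The associated Riccati equation has a bounded nonnegative solution. We show that it can have other solutions with all moments finite, and we determine which conditions
$$\mathbb E\exp\phi\Big(\sup_t|K_t|\Big)<\infty$$
exclude them. Here $\phi$ is nondecreasing and eventually at least $r^{1/4}$.

Suppose first that the effective control weight $\hat N$ is required to be uniformly positive. If the coefficients and solutions depend on the Poisson measure alone, uniqueness holds for all such problems if and only if $\int^\infty \phi(r)r^{-3/2}(\log r)^{-1}dr=\infty$. If they may also depend on a Brownian motion, the criterion is $\int^\infty\phi(r)r^{-2}dr=\infty$. These conditions are necessary for each individual system $\dot X=A_tX+Bu$ with constant $B\ne0$.

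If $\hat N$ is merely positive, the Poisson criterion for uncontrolled jumps becomes $\int^\infty\phi(r)r^{-2}(\log r)^{-1}dr=\infty$. In the remaining cases even bounded solutions need not be unique. For a scalar model equation we also compute the exact rates behind the first two criteria: $\frac1\pi\sqrt{\lambda a}\log a$ and $a$.

## 1. Introduction

A linear quadratic (LQ) problem is usually solved by finding a solution of its Riccati equation and reading off the optimal cost and feedback. This requires knowing that the solution found is the right one.

For deterministic coefficients the stochastic theory goes back to Wonham [15]. With random coefficients the Riccati equation is a backward stochastic differential equation (BSDE). Bismut [2] and Peng [10] solved it when the generator is linear in the martingale term. Tang [13] settled the general Brownian case, with uniqueness among bounded nonnegative solutions. Sun, Xiong and Yong [11] treated indefinite weights.

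Meng [9] studied the multidimensional backward stochastic Riccati differential equation with jumps (BSRDEJ). He solved it when the control does not act on the noises that drive the coefficients. Zhang, Dong and Meng [16] solved the general equation. More recently, Ding, Wen, Xiong and Zhang [4] and Ma, Liu and Meng [8] treated indefinite weights. They obtained a maximal strongly regular solution, which is unique among those whose feedback is admissible. Fu, Ruf, Shi and Xu [5] proved uniqueness among nonnegative solutions in a liquidation model.

Theorem 5.3 of [9] imposes no sign, boundedness or admissibility condition: it asserts uniqueness among all square integrable solutions. Theorem 5.2 there asserts that any such solution with positive effective control weight $\hat N$ gives the optimal cost. The uniqueness proof covers bounded nonnegative solutions. Read literally, both assertions fail for the problem of minimizing $\mathbb E\int_0^Tu_t^2dt$ subject to $\dot X=u$. The optimal cost is zero, but the Riccati equation
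$$dK_t=K_t^2\,dt+L_t\,dW^1_t+\int_ZH_t(\theta)\,\tilde\mu(d\theta,dt),\qquad K_T=0,\tag{1.1}$$
has solutions with $K_0<0$ for which $\sup_t|K_t|$ has all moments.

The purpose of this paper is to find how far the uniqueness statement does extend. We work in the setting of [9, Section 5.2], and we also allow a control term $Fu$ in the jumps. Let $d_1$ be the number of Brownian motions on which the coefficients and solutions may depend. Let $\phi$ be nondecreasing with $\phi(r)\ge r^{1/4}$ for large $r$. The table gives the necessary and sufficient condition for uniqueness in the class $\mathbb E\exp\phi(\sup_t|K_t|)<\infty$ to hold for all problems of the given type. The middle column assumes that there is at least one further Brownian motion on which the control may act.

| | $\hat N\ge\varepsilon I$, any $F$ | $\hat N>0$, $F=0$ | $\hat N>0$, any $F$ |
|---|---|---|---|
| $d_1=0$ | $\displaystyle\int^\infty\frac{\phi(r)\,dr}{r^{3/2}\log r}=\infty$ | $\displaystyle\int^\infty\frac{\phi(r)\,dr}{r^{2}\log r}=\infty$ | fails even for bounded $K$ |
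| $d_1\ge1$ | $\displaystyle\int^\infty\frac{\phi(r)\,dr}{r^{2}}=\infty$ | fails even for bounded $K$ | fails even for bounded $K$ |

For example, with Poisson randomness $\phi(r)=\sqrt r$ gives uniqueness for (1.1), while $\sqrt r/(\log r)^{\epsilon}$ does not. Once a Brownian motion is present, $r/\log r$ gives uniqueness and $r/(\log r)^{1+\epsilon}$ does not. The sufficiency statements need neither a sign condition on $K$ nor admissibility of its feedback. We do not treat controls that act on the Brownian motions driving the coefficients.

The tests are analogues of Täcklind's criterion for the heat equation [12]. Our Brownian construction uses the doubling and suicide strategies of mathematical finance; see [7]. Nonuniqueness caused by a superlinear term occurs for semilinear heat equations [6]. For BSDEs that are nonlinear in the martingale term it occurs in [1, 3], and [3] also builds solutions on intervals accumulating at $T$. To our knowledge, the criteria above and the exact rates of Theorem 5.4 are new.

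Section 2 contains notation and two lemmas. Section 3 formulates the problem and compares an arbitrary solution with the bounded one. Section 4 proves uniqueness. Section 5 proves sharpness and computes the exact rates.

## 2. Notation and Preliminaries

Fix $T>0$. Let $W^1,W^2$ be Brownian motions of dimensions $d_1,d_2\ge0$. Let $\mu$ be a Poisson random measure with mark space $Z$ and characteristic measure $\nu$, where $0<\lambda:=\nu(Z)<\infty$. These three objects are independent. We use the following notation.

- $\tilde\mu(d\theta,dt)=\mu(d\theta,dt)-\nu(d\theta)dt$. The jump times of $\mu$ are $T_1<T_2<\cdots$, and $\mu_T$ is the number of them in $[0,T]$.
- $\mathbb F$ is the augmented filtration of $(W^1,W^2,\mu)$, and $\mathbb F^*$ is that of $(W^1,\mu)$.
- $|\cdot|$ is the Frobenius norm, and $A^*$ is the transpose of $A$.
- If $Y$ has jump integrand $\Gamma$, then $Y_t^+(\theta)=Y_{t-}+\Gamma_t(\theta)$ is its value after a jump with mark $\theta$. The superscript never denotes a positive part.

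By the compensation formula, if $Y$ takes values in a closed set, then so does $Y^+$, a.e. We use martingale representation and the $L^2$ well-posedness and stability of Lipschitz BSDEs with jumps [14]. We also use that a linear SDE with bounded coefficients and deterministic initial value has a solution whose supremum has all moments [16, Lemma 2.3].

A *gauge* is a nondecreasing function $\phi:[0,\infty)\to[0,\infty)$ with $\phi(r)\ge r^{1/4}$ for large $r$. Put
$$\rho_1(r)=\sqrt r\log r,\quad \rho_2(r)=r,\quad\rho_3(r)=r\log r,\qquad \mathcal I_j(\phi)=\int_2^\infty\frac{\phi(r)}{r\rho_j(r)}\,dr .$$
By monotonicity, for any fixed integer $l$,
$$\mathcal I_j(\phi)<\infty\iff\sum_{k\ge1}\frac{\phi(2^{k+l})}{\rho_j(2^k)}<\infty.\tag{2.1}$$
In particular, an affine change of the argument of $\phi$ does not affect finiteness.

The first lemma below gives all our uniqueness results. The second gives the schedule for the unbounded counterexamples.

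**Lemma 2.1.** *Let $(\gamma,\kappa)$ be $(\frac12,\frac12)$, $(1,0)$ or $(1,1)$ according as $j=1,2$ or $3$. Let $S,V$ be adapted càdlàg processes with predictable post-jump values $S^+,V^+$. Assume that $S\ge1$ is nondecreasing, $0\le V\le S^2$ and $V_T=0$. Suppose that*
$$dV_t=v_t\,dt+d\mathcal M_t+\int_Z(V_t^+-V_{t-})\,\mu(d\theta,dt),$$
*where $\mathcal M$ is a continuous local martingale and, for a constant $c_0\ge0$,*
$$v_t\ge-c_0\Big(S_t^\gamma V_t+\int_Z(S_t^+)^\kappa V_t^+\,d\nu\Big).\tag{2.2}$$
*If $\mathbb Ee^{\phi(S_T/2)}<\infty$ for a gauge with $\mathcal I_j(\phi)=\infty$, then $V\equiv0$.*

*Proof.* Put $\psi_k=\phi(2^{k-1})$, and let $c'$ denote constants independent of $k$ and $r$. The moment assumption gives
$$\mathbb P(S_T>2^k)\le c'e^{-\psi_k},\qquad \|S_T\|_{L^r}\le c'r^4\quad(r\ge1).\tag{2.3}$$

*Step 1: a weight.* Let $c=c_0+\lambda+1$, and define
$$I_t=\int_0^tS_s^\gamma ds,\qquad R_t=e^{cI_t}\prod_{T_i\le t}cS_{T_i}^\kappa,\qquad \Pi_t=\prod_{T_i\le t}cS_{T_i-}^\kappa .$$
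The jump integrand of $RV$ is $R_{t-}\big(c(S^+)^\kappa V^+-V_{t-}\big)$. It can be compensated, because $R_{t-}$ is locally bounded and
$$\mathbb E\int_0^T\!\!\int_Z(S^+)^\kappa V^+d\nu\,dt\le\mathbb E[\mu_TS_T^3]<\infty.$$
The drift of $RV$ is therefore
$$R\Big[cS^\gamma V+v-\lambda V+c\int_Z(S^+)^\kappa V^+d\nu\Big],$$
which is nonnegative by (2.2). So $RV$ is a local submartingale. Since $S_{T_i}\le S_{T_{i+1}-}$, we also have
$$R_tV_t\le S_T^3\,e^{cI_t}\,\Pi_t.\tag{2.4}$$

*Step 2: fast exits contribute little.* Let $\tau_k=\inf\{t\le T:S_t>2^k\}$, with $\inf\emptyset=\infty$. Let $b_k=1$ if $\kappa=0$, and $b_k=k$ otherwise. Put
$$\ell_k=\frac{\psi_k}{8(c+2c^2\lambda)b_k},\qquad \Omega_k=\{\tau_k\le T,\ I_{\tau_k}\le\ell_k\}.$$
For $p=1+1/b_k$ and $0<t\le\tau_k$ we have $S_{t-}\le2^k$, and hence $(cS_{t-}^\kappa)^p\le2c^2S_{t-}^\gamma$. The process
$$e^{-2c^2\lambda I_t}\prod_{T_i\le t}2c^2S_{T_i-}^\gamma$$
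is a nonnegative supermartingale starting at $1$. Consequently
$$\mathbb E[\Pi_{\tau_k}^p1_{\Omega_k}]\le e^{2c^2\lambda\ell_k}.$$
Apply Hölder's inequality to (2.4) with exponents $p$, $2b_k+2$, $2b_k+2$. By (2.3) and $2b_k+2\le4b_k$,
$$\delta_k:=\mathbb E[R_{\tau_k}V_{\tau_k}1_{\Omega_k}]\le c'k^{12}e^{(c+2c^2\lambda)\ell_k-\psi_k/(4b_k)}=c'k^{12}e^{-\psi_k/(8b_k)}.$$
Since $\psi_k\ge2^{(k-1)/4}$ for large $k$, the series $\sum_k\delta_k$ converges.

*Step 3: not every exit can be slow.* On every path,
$$\sum_{k\ge1}2^{-\gamma k}I_{\tau_k\wedge T}\le\int_0^TS_s^\gamma\sum_{k:\,2^k\ge S_s}2^{-\gamma k}\,ds\le4T.\tag{2.5}$$
On the other hand, $\sum_k2^{-\gamma k}\ell_k=\infty$ by (2.1). Given $k_0$, choose $k_1$ with $\sum_{k=k_0}^{k_1}2^{-\gamma k}\ell_k>4T$. By (2.5), if $\tau_{k_1}\le T$ then some $\Omega_k$ with $k_0\le k\le k_1$ occurs.

Let $\sigma$ be the smallest $\tau_k$, $k_0\le k\le k_1$, for which $\Omega_k$ occurs, and let $\sigma=T$ if there is none. Since $\Omega_k\in\mathcal F_{\tau_k}$, this is a stopping time, and $\sigma\le\tau_{k_1}\wedge T$. By (2.4), up to time $\sigma$ the process $RV$ is bounded by the integrable variable
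$$S_T^3\,e^{c2^{k_1}T}(c2^{k_1})^{\mu_T}.$$
The stopped process is thus a true submartingale. We have $R\ge1$, $V_T=0$, and $\sigma=T$ on $\{S_T\le2^{k_0}\}$. Hence, for every $t$,
$$\mathbb E[V_t;\,S_T\le2^{k_0}]\le\mathbb E[R_\sigma V_\sigma]\le\sum_{k\ge k_0}\delta_k .$$
Let $k_0\to\infty$. ∎

**Lemma 2.2.** *Let $\phi$ be a gauge with $\mathcal I_j(\phi)<\infty$. Let $\Delta,q$ be positive functions with $\sum_k\Delta(2^k)<\infty$ such that, for large $a$,*
$$q(a)\le\tfrac12,\qquad \frac{\Delta(a)}{\log(1/q(a))}\le\frac{c}{\rho_j(a)}.$$
*For every $T_0>0$ there is a sequence $1\le a_1\le a_2\le\cdots$ with $\sum_i\Delta(a_i)\le T_0$ and the following property. If a random index $J\ge1$ satisfies $\mathbb P(J>i)\le q(a_i)\mathbb P(J\ge i)$ for all $i$, then $J<\infty$ a.s. and $\mathbb Ee^{\phi(2a_J)}<\infty$.*

*Proof.* For each $k\ge k_0$, list the value $2^k$ exactly
$$n_k=\Big\lceil \frac{2\phi(2^{k+2})}{\log(1/q(2^k))}\Big\rceil$$
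times. Then
$$\sum_i\Delta(a_i)\le\sum_{k\ge k_0}\Big(\Delta(2^k)+2c\,\frac{\phi(2^{k+2})}{\rho_j(2^k)}\Big),$$
which is at most $T_0$ for large $k_0$. The index $J$ passes the block of $2^k$'s with probability at most $q(2^k)^{n_k}\le e^{-2\phi(2^{k+2})}$. Thus $J$ is finite, and
$$\mathbb Ee^{\phi(2a_J)}\le e^{\phi(2^{k_0+1})}+\sum_{k\ge k_0}e^{-\phi(2^{k+2})}<\infty.\qquad∎$$

## 3. Formulation of the Problem and Elementary Results

For an $\mathbb R^m$-valued, $\mathbb F$-predictable, square integrable control $u$, the state in $\mathbb R^n$ solves
$$\begin{aligned}dX_t={}&(A_tX_t+B_tu_t)dt+\sum_{i=1}^{d_1}C_t^{1i}X_t\,dW_t^{1i}+\sum_{i=1}^{d_2}(C_t^{2i}X_t+D_t^iu_t)\,dW_t^{2i}\\&+\int_Z\big(E_t(\theta)X_{t-}+F_t(\theta)u_t\big)\tilde\mu(d\theta,dt).\end{aligned}\tag{3.1}$$
The cost is
$$\mathbb E\Big[\int_0^T\big(\langle Q_tX_t,X_t\rangle+\langle N_tu_t,u_t\rangle\big)dt+\langle MX_T,X_T\rangle\Big].$$

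**Assumption 3.1.** All coefficients are uniformly bounded, $E$ and $F$ pointwise in the mark. They are $\mathbb F^*$-predictable, and $M$ is $\mathcal F_T^*$-measurable. The weights are symmetric, with $Q\ge0$, $M\ge0$ and $N\ge\delta I$ for some $\delta>0$.

This assumption is in force from now on. The case $F=0$ is that of [9, Theorem 5.3]. The BSRDEJ is
$$-dK_t=\big[G+Q-\hat B\hat N^{-1}\hat B^*\big]dt-\sum_{i=1}^{d_1}L_t^i\,dW_t^{1i}-\int_ZH_t(\theta)\tilde\mu(d\theta,dt),\qquad K_T=M,\tag{3.2}$$
where, with $K$ evaluated at $t-$,
$$\begin{aligned}G={}&KA+A^*K+\sum_i\big(L^iC^{1i}+C^{1i*}L^i+C^{1i*}KC^{1i}\big)+\sum_iC^{2i*}KC^{2i}\\&+\int_Z\big(HE+E^*H+E^*K^+E\big)d\nu,\\ \hat B={}&KB+\sum_iC^{2i*}KD^i+\int_Z\big(HF+E^*K^+F\big)d\nu,\\ \hat N={}&N+\sum_iD^{i*}KD^i+\int_ZF^*K^+F\,d\nu .\end{aligned}$$

A *solution* is a symmetric matrix-valued triple $(K,L,H)$ satisfying (3.2) and the following conditions:

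- $K$ is càdlàg and $\mathbb F^*$-adapted, and $L,H$ are $\mathbb F^*$-predictable;
- $\hat N>0$ a.e., and the generator is pathwise integrable;
- $\mathbb E\big[\sup_t|K_t|^2+\int_0^T|L|^2dt+\int_0^T\!\int_Z|H|^2d\nu\,dt\big]<\infty$.

Since $K$ determines $L$ and $H$, we also call $K$ the solution. It is *strongly regular* if $\hat N\ge\varepsilon I$ for a constant $\varepsilon>0$. Boundedness of $K$ is not part of this definition. If $D=F=0$, every solution is strongly regular. We write
$$K\in\mathcal U_\phi\quad\text{if}\quad\mathbb E\exp\phi\Big(\sup_{t\le T}|K_t|\Big)<\infty.$$

For a bounded $\mathbb F^*$-predictable gain $U$, let $G^U$ denote $G$ with $(A,C^{2i},E)$ replaced by $(A-BU,\,C^{2i}-D^iU,\,E-FU)$. Completing the square gives
$$G-\hat B\hat N^{-1}\hat B^*=G^U+U^*NU-(U-\hat N^{-1}\hat B^*)^*\hat N(U-\hat N^{-1}\hat B^*).\tag{3.3}$$

The next two lemmas follow [9], where $F=0$; see [16] for existence in general. We include the short proofs.

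**Lemma 3.1.** *Let $(Y,\Lambda,\Gamma)$ be square integrable in the above sense and satisfy*
$$-dY=[G^U(Y,\Lambda,\Gamma)+P]dt-\sum_i\Lambda^idW^{1i}-\int_Z\Gamma\,\tilde\mu(d\theta,dt),$$
*where $P\ge0$ is pathwise integrable and $Y_T\ge0$. Then $Y\ge0$, and $Y^+\ge0$ a.e.*

*Proof.* Let $X$ solve (3.1) on $[t,T]$ with $u=-UX_-$ and $X_t=x$. By Itô's formula, $\langle YX,X\rangle+\int\langle PX,X\rangle ds$ is a local martingale. The variable $\sup|Y||X|^2$ is integrable, so $\langle YX,X\rangle$ is a supermartingale. Hence
$$\langle Y_tx,x\rangle\ge\mathbb E[\langle Y_TX_T,X_T\rangle\mid\mathcal F_t]\ge0.\qquad∎$$

**Lemma 3.2.** *Equation (3.2) has a bounded nonnegative solution $\bar K$. Its effective weight $\bar N$ is bounded and at least $\delta I$. Its gain $\bar U=\hat N^{-1}\hat B^*$ is bounded.*

*Proof.* Let $K^U$ solve the linear BSDE with generator $G^U+Q+U^*NU$ and terminal value $M$. Apply Lemma 3.1 to $K^U$ and to $ce^{c(T-t)}I-K^U$ with $c$ large. This shows that $K^U$ is nonnegative and bounded.

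Put $U_0=0$, and let $U_{k+1}$ be $\hat N^{-1}\hat B^*$ evaluated at $K^{U_k}$. By (3.3) and Lemma 3.1, the sequences $K^{U_k}$ and $(K^{U_k})^+$ are nonnegative and nonincreasing. The matrices $\hat B$ and $\hat N$ depend only on $(K,K^+)$, and $\hat N\ge\delta I$ along the sequence. So the $U_k$ are uniformly bounded and converge a.e. to some $\bar U$.

By stability, the solutions of the linear equations converge in $L^2$ to the one with gain $\bar U$. Thus $\bar U$ equals $\hat N^{-1}\hat B^*$ evaluated at $\bar K:=K^{\bar U}$. By (3.3), $\bar K$ solves (3.2). ∎

The next lemma shows that the dependence of $\hat N$ on $H$ costs nothing for strongly regular solutions. The generator is quadratic in $H$, but the bound (3.5) is linear in the post-jump value.

**Lemma 3.3.** *Let $K$ be any solution, and put $Y=\bar K-K$, $y=|Y|$, $y^+=|Y^+|$. Then $Y\ge0$, and*
$$dY_t=-f_t\,dt+\sum_i\Lambda_t^i\,dW_t^{1i}+\int_Z\Gamma_t(\theta)\,\mu(d\theta,dt).\tag{3.4}$$
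*If $K$ is strongly regular, there is a constant $c$ such that, a.e.,*
$$|f|\le c\Big(y+y^2+|\Lambda|+\int_Zy^+d\nu\Big).\tag{3.5}$$
*If $F=0$, then without strong regularity there are $c$ and $\eta\in(0,1]$ such that (3.5) holds a.e. on $\{y\le\eta\}$.*

*Proof.* Apply (3.3) with $U=\bar U$ to both solutions and subtract. Then $Y$ solves the equation of Lemma 3.1 with $Y_T=0$ and
$$P=\beta\hat N^{-1}\beta^*\ge0,\qquad\beta=\hat B-\bar U^*\hat N,$$
where $\hat B,\hat N$ belong to $K$. Hence $Y\ge0$ and $Y^+\ge0$. (Maximality statements of this kind appear in [4, 8].) Equation (3.4) holds with $f=G^{\bar U}(Y,\Lambda,\Gamma)+P+\int_Z\Gamma\,d\nu$. Since $|\Gamma|\le y+y^+$, only $P$ needs an estimate.

The expression $\beta$ is affine in $(K,K^+)$ and vanishes at $\bar K$. Therefore
$$-\beta=Y\Big(B-\int_ZF\,d\nu\Big)+\sum_i(C^{2i}-D^i\bar U)^*YD^i+\int_Z(I+E-F\bar U)^*Y^+F\,d\nu .$$
Moreover,
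$$\sum_iD^{i*}YD^i+\int_ZF^*Y^+F\,d\nu=\bar N-\hat N\le\bar N.\tag{3.6}$$
Both terms on the left are nonnegative, so $\int_Z|(Y^+)^{1/2}F|^2d\nu\le\operatorname{tr}\bar N$. By the Cauchy–Schwarz inequality, the square of the last integral in $\beta$ is at most $c\int_Zy^+d\nu$. Thus
$$|\beta|^2\le c\Big(y^2+\int_Zy^+d\nu\Big),$$
and (3.5) holds wherever $\hat N\ge\varepsilon I$. If $F=0$, the identity in (3.6) gives $\hat N\ge\frac\delta2I$ on $\{y\le\eta\}$ for small $\eta$. ∎

## 4. Uniqueness Classes

**Theorem 4.1.** *Let Assumption 3.1 hold, let $\phi$ be a gauge, and let $K\in\mathcal U_\phi$ be a solution of (3.2). Then $K=\bar K$ in each of the following cases:*

1. *$d_1=0$, $K$ is strongly regular, and $\mathcal I_1(\phi)=\infty$;*
2. *$d_1$ is arbitrary, $K$ is strongly regular, and $\mathcal I_2(\phi)=\infty$;*
3. *$d_1=0$, $F=0$, and $\mathcal I_3(\phi)=\infty$.*

*Proof.* Use the notation of Lemma 3.3, and set
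$$S_t=\max\Big(1,\sup_{s\le t}y_s\Big),\qquad S_t^+=\max(S_{t-},y_t^+).$$
Since $\bar K$ is bounded, $S_T/2\le\max(c,\sup_t|K_t|)$ for a constant $c$. So $\mathbb Ee^{\phi(S_T/2)}<\infty$. In case $j$ we apply Lemma 2.1 with that value of $j$, to a process $V$ that vanishes only where $y$ does.

*Case 1.* Take $V=\min(y,\sqrt S)$. Between jumps, $y$, $S$ and $V$ are absolutely continuous, and $\dot y\ge-|f|$. Almost everywhere on $\{y\ge\sqrt S\}$, the derivative of $V$ equals that of $\sqrt S$ and is nonnegative. On $\{y<\sqrt S\}$ we have $V=y$ and $y+y^2\le2\sqrt S\,V$. Also
$$y^+\le\sqrt{S^+}\min\big(y^+,\sqrt{S^+}\big)=\sqrt{S^+}\,V^+ .$$
So (3.5) gives (2.2) with $\gamma=\kappa=\frac12$.

*Case 2.* Take $V=y^2$. By Itô's formula, $v=-2\langle Y,f\rangle+|\Lambda|^2$. Use (3.5) together with
$$2cy|\Lambda|\le c^2y^2+|\Lambda|^2,\qquad 2yy^+\le V+V^+,\qquad y^3\le SV.$$
This gives (2.2) with $\gamma=1$ and $\kappa=0$.

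*Case 3.* Take $V=\min(y,\eta)$. Between jumps, $\dot V=0$ a.e. on $\{y\ge\eta\}$. On $\{y<\eta\}$ the bound (3.5) is available and $y+y^2\le2V$. Since $y^+\le\eta^{-1}S^+V^+$, we obtain (2.2) with $\gamma=\kappa=1$.

In each case $V\equiv0$, so $K=\bar K$. ∎

**Remark 4.1.** The signs of $Q,N,M$ were used only to produce $\bar K$. The theorem remains true for indefinite weights whenever (3.2) has a bounded strongly regular solution $\bar K$.

## 5. Sharpness of the Uniqueness Classes

### 5.1 Systems controlled through the drift

The first two tests are necessary for every member of a large family of problems, whatever the weights and the horizon.

**Theorem 5.1.** *Let Assumption 3.1 hold with $C^{1i}=C^{2i}=0$, $D=0$ and $E=F=0$. Suppose that $|B_t^*e|\ge\delta_0$ a.e. for some fixed unit vector $e$ and some $\delta_0>0$; for example, let $B$ be a nonzero constant. Put $j=1$ if $d_1=0$, and $j=2$ if $d_1\ge1$. Then, for any gauge $\phi$, the solution of (3.2) is unique in $\mathcal U_\phi$ if and only if $\mathcal I_j(\phi)=\infty$. If $\mathcal I_j(\phi)<\infty$, then $\mathcal U_\phi$ contains a continuum of solutions with distinct initial values.*

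The proof rests on the following construction.

**Lemma 5.2.** *Let $j$ be as in Theorem 5.1, let $\mathcal I_j(\phi)<\infty$, and let $0<T_0\le T$. There is a nonnegative $\mathbb F^*$-local martingale $\zeta$ with $\zeta_0=1$ and $\zeta_t=0$ for $t\ge T_0$ such that*
$$\xi_t=\frac{\zeta_t}{1+\int_0^t\zeta_sds}\quad\text{belongs to }\mathcal U_\phi.\tag{5.1}$$

*Proof.* Both constructions proceed in stages $i=1,2,\dots$, with heights $a_i$ supplied by Lemma 2.2. Let $J$ be the last stage entered with a nonzero value.

*The Poisson case.* Start with $\xi_0=1$. During stage $i$, let
$$\dot\xi=-\xi^2-\lambda(a_i-\xi).\tag{5.2}$$
If $\xi$ reaches $0$ before the next jump of $\mu$, it stays at $0$ forever. Otherwise it jumps to $a_i$ at that jump, and stage $i+1$ begins. Thus $0\le\xi\le a_i$ during stage $i$, and there
$$d\xi=-\xi^2dt+\int_Z(a_i-\xi_{t-})\,\tilde\mu(d\theta,dt).$$
A stage of height $a$ lasts at most
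$$\Delta(a)=\int_0^a\frac{dx}{x^2+\lambda(a-x)}=\frac1{\sqrt{\lambda a}}\int_0^{\sqrt{a/\lambda}}\frac{ds}{s^2+1-s\sqrt{\lambda/a}}\sim\frac{\pi}{2\sqrt{\lambda a}}.\tag{5.3}$$
The asymptotic follows by dominated convergence, since the last denominator is at least $(s^2+1)/2$ for $a\ge\lambda$.

By the strong Markov property, the stage ends with a jump with conditional probability at most $q(a)=\lambda\Delta(a)$. These functions satisfy Lemma 2.2 with $j=1$. Hence $J<\infty$, the process $\xi$ is absorbed by time $T_0$, and $\sup\xi\le a_J$. Finally, $\zeta=\xi\exp(\int_0^\cdot\xi\,ds)$ is a local martingale. Since $1+\int_0^t\zeta\,ds=\exp(\int_0^t\xi\,ds)$, it satisfies (5.1).

*The Brownian case.* A *bet with probability $q$* on $[s,t]$ is the continuous martingale
$$\zeta_r=\zeta_s\,\mathbb P(\mathcal B\mid\mathcal F^*_r)/q,$$
where $\mathcal B$ is an event of probability $q$ determined by $W_t^{11}-W_s^{11}$. It stays in $[0,\zeta_s/q]$ and ends at one of the two endpoints.

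Apply Lemma 2.2 with $\Delta(a)=2/a$, $q=\frac12$ and $j=2$. Stage $i$ is a deterministic interval of length $2/a_i$. Keep $\zeta$ constant on its first half, and bet with probability $\frac12$ on its second half. Almost surely some bet is lost before $T_0$, and $\zeta$ then stays at $0$. Stopping after $i$ consecutive wins gives a localizing sequence, so $\zeta$ is a local martingale.

Suppose stage $i$ is entered with $\zeta=2^{i-1}$. On its second half, $\zeta\le2^i$ and $\int_0^t\zeta\,ds\ge2^{i-1}/a_i$, so $\xi\le2a_i$. On its first half, $\xi$ decreases from its value at the end of the preceding stage, or from $1$ if $i=1$. Therefore $\sup\xi\le2a_J$. ∎

*Proof of Theorem 5.1.* Sufficiency follows from Theorem 4.1, since $\hat N=N$. Suppose now that $\mathcal I_j(\phi)<\infty$. Put $\Xi=BN^{-1}B^*$ and $\bar A=A-\Xi\bar K$. The process $K=\bar K-Y$ satisfies (3.2) exactly when
$$-dY=(Y\bar A+\bar A^*Y+Y\Xi Y)\,dt-d(\text{martingale}),\qquad Y_T=0.\tag{5.4}$$

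Let $\dot w=-\bar A^*w$ with $w_0=e$, and put $g=\langle\Xi w,w\rangle$. All coefficients are bounded. So there are deterministic $T_0>0$ and $g_0\in(0,1]$ such that $|w|\le2$ and $g\ge g_0$ on $[0,T_0]$.

Take $\zeta$ from Lemma 5.2 for the gauge $r\mapsto\phi(\|\bar K\|_\infty+4r/g_0)$. For $0<s\le1$, define
$$\xi_t^s=\frac{s\zeta_t}{1+s\int_0^tg_r\zeta_r\,dr},\qquad Y^s=\xi^sww^*.$$
Then $\xi^s+\int_0^\cdot g(\xi^s)^2dr$ is a local martingale. By the product rule, $Y^s$ satisfies (5.4) with a local martingale term.

We have $0\le\xi^s\le\xi/g_0$, so $K^s=\bar K-Y^s$ belongs to $\mathcal U_\phi$. In particular, $\sup|Y^s|$ has all moments. Equation (5.4) then shows that the local martingale term is square integrable, and martingale representation supplies $L$ and $H$. Finally, $K_0^s=\bar K_0-s\,ee^*$, so these solutions are distinct. ∎

Taking $n=m=1$, $B=N=1$ and $A=Q=M=0$ gives the solutions of (1.1) described in the introduction.

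### 5.2 Solutions whose effective weight is not uniformly positive

The remaining entries of the table are attained by systems with constant coefficients. In each of them $m=1$, $N=1$ and $Q=M=0$, so $\bar K=0$. Coefficients that are not specified are zero.

**Theorem 5.3.**

1. *Let $d_1=0$ and $d_2\ge1$. There is a system with $n=2$ and $F=0$ such that, for every gauge with $\mathcal I_3(\phi)<\infty$, equation (3.2) has a nonzero solution in $\mathcal U_\phi$.*
2. *Let $d_1,d_2\ge1$. There is a system with $n=1$ and $F=0$ for which (3.2) has a nonzero bounded solution.*
3. *For any $d_1,d_2$, there is a system with $n=1$ and $F\ne0$ for which (3.2) has a nonzero bounded solution.*

*Proof.* (1) Take
$$C^{21}=e_1e_2^*,\qquad D^1=e_1,\qquad E=\lambda^{-1/2}e_2e_1^*-I,\qquad A=\lambda E+\tfrac\lambda2I.$$
Let $H$ be independent of the mark. We have the identity
$$H+HE+E^*H+E^*K^+E=(I+E)^*K^+(I+E)-K-KE-E^*K.$$
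Also $\hat B=K_{11}e_2$ and $\hat N=1+K_{11}$. Between jumps, (3.2) therefore reads
$$-\dot K=K_{22}^+\,e_1e_1^*+\frac{K_{11}}{1+K_{11}}\,e_2e_2^*.$$
For $K=-\operatorname{diag}(y_1,y_2)$ this becomes
$$\dot y_1=-y_2^+,\qquad\dot y_2=-\frac{y_1}{1-y_1}.\tag{5.5}$$

Take $a_i$ from Lemma 2.2 with $\Delta(a)=1/a$, $q(a)=\lambda/a$, $j=3$ and $T_0=T$. Put $a_0=1$. The function $h(x)=\int_0^x s(1-s)^{-1}ds$ maps $[0,1)$ onto $[0,\infty)$. Define $x_i$ by $h(x_i)=a_{i-1}a_i$.

Stage $i$ starts at $(y_1,y_2)=(x_i,a_{i-1})$. At the next jump of $\mu$, the pair moves to $(x_{i+1},a_i)$ and stage $i+1$ begins. Until then, (5.5) is solved by
$$\dot y_1=-a_i,\qquad y_2=h(y_1)/a_i.$$
If no jump occurs, both coordinates reach zero together after time $x_i/a_i<1/a_i$. From then on we set $K=H=0$.

Each stage ends with a jump with conditional probability at most $\lambda/a_i$. By Lemma 2.2, $K_T=0$. Moreover $\sup|K|\le2a_J$, so $K\in\mathcal U_\phi$. We have $\hat N=1-y_1>0$. Each path has finitely many stages, so the generator is integrable. Finally,
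$$\mathbb E\int_0^T\!\!\int_Z|H|^2d\nu\,dt\le4\,\mathbb E\big[\mu_T\sup|K|^2\big]<\infty.$$

(2) Take $C^{21}=D^1=1$. With $K=-y$ and $H=0$, equation (3.2) becomes
$$dy=-\frac y{1-y}\,dt+z\,dW^{11},\qquad \hat N=1-y.$$
Solve it forward from $y_0=\frac12$ with $z=(T-t)^{-3/2}(1-y)$ until $y$ reaches $0$. Afterwards set $y=z=0$.

The process $1-y$ has nonnegative drift and a diffusion coefficient linear in $1-y$. It therefore dominates a positive stochastic exponential, and the solution exists on $[0,T)$ with values in $[0,1)$. Localizing the equations for $y$ and $(1-y)^2$ gives
$$\mathbb E\int_0^T\frac y{1-y}\,dt\le1,\qquad\mathbb E\int_0^Tz^2dt\le1 .$$
Suppose that $y_t>0$ and $T-t\le\frac12$. If $1-y_t\ge T-t$, then $z_t^2\ge1/(T-t)$. Otherwise $y_t/(1-y_t)\ge1/(2(T-t))$. Both integrals above are finite a.s., so $y$ is absorbed before $T$. Thus $K=-y$ is a bounded nonzero solution.

(3) Take $F=\lambda^{-1/2}$. For $L=0$ and $H$ independent of the mark, we have $\hat B=\sqrt\lambda H$ and $\hat N=1+K^+$. Between jumps, the equation reads
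$$-\dot K=\lambda H\,\frac{1+K}{1+K^+}.$$
Under the usual reciprocal substitution $1+K=1/(1+\zeta)$, this is $\dot\zeta=-\lambda(\zeta^+-\zeta)$. The Poisson local martingale of Lemma 5.2, constructed for $\phi(r)=r^{1/4}$, satisfies this equation. Hence $K=-\zeta/(1+\zeta)$ is a solution with values in $(-1,0]$, with $K_0=-\frac12$ and $\hat N=1/(1+\zeta^+)>0$. ∎

Theorems 4.1, 5.1 and 5.3 together prove the table in Section 1.

### 5.3 Exact rates for the scalar equation

The functions $\rho_1$ and $\rho_2$ measure how well a bounded process with the wrong initial value can meet the terminal condition in (1.1). For $a\ge1$, let
$$p(a)=\inf\mathbb P(K_T\ne0).$$
The infimum is over real $\mathbb F^*$-adapted càdlàg processes such that $K_0=-1$, $|K|\le a$, and $K_t-\int_0^tK_s^2ds$ is a martingale.

**Theorem 5.4.** *As $a\to\infty$,*
$$\log\frac1{p(a)}\sim\begin{cases}\dfrac T\pi\sqrt{\lambda a}\,\log a,&d_1=0,\\[2mm] Ta,&d_1\ge1.\end{cases}$$

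*Proof.* *The Poisson case, upper bound on $p(a)$.* Use (5.2) with all heights equal to $a$, and put $K=-\xi$. If $\xi_T>0$, then at least $T/\Delta(a)-1$ stages have ended with a jump. Hence, for large $a$,
$$p(a)\le(\lambda\Delta(a))^{T/\Delta(a)-1}.$$
By (5.3), the negative logarithm of the right side is asymptotic to $\frac T\pi\sqrt{\lambda a}\log a$.

*The Poisson case, lower bound on $p(a)$.* Fix $\epsilon\in(0,\frac12)$. Put $\omega=\sqrt{\lambda a}$ and $k=(\log a)/(\pi-3\epsilon)$. For $0\le y\le a$, define
$$\alpha=\arctan\frac y\omega,\qquad g(y)=\frac\lambda\omega\cdot\frac{e^{k\alpha}-1}{k}.$$
Then
$$g'(y)=\frac{k\omega g(y)+\lambda}{y^2+\omega^2},\qquad\omega g(y)\ge\lambda\alpha.\tag{5.6}$$

We claim that, for large $a$,
$$g(y)\ge y/a\qquad(0\le y\le a).\tag{5.7}$$
This is equivalent to $(e^{k\alpha}-1)/k\ge\tan\alpha$ whenever $0\le\tan\alpha\le\sqrt{a/\lambda}$. For $\alpha\le\frac\pi2-\epsilon$, it follows from
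$$\tan\alpha\le\alpha+c_\epsilon\alpha^2,\qquad (e^{k\alpha}-1)/k\ge\alpha+k\alpha^2/2.$$
For larger $\alpha$, the left side is at least $(a^{\,\vartheta}-1)/k$, where $\vartheta=\frac{\pi-2\epsilon}{2(\pi-3\epsilon)}>\frac12$. This exceeds $\sqrt{a/\lambda}$ for large $a$, which proves the claim.

Let $K$ be any competitor. Put $y=\max(-K,0)$ and $y^+=\max(-K^+,0)$, both in $[0,a]$. Between jumps, $\dot K=K^2-\int_Z(K^+-K)d\nu$, and hence
$$\dot y\ge-y^2-\int_Zy^+d\nu\quad\text{a.e.}$$
Since $\int_Zy^+d\nu\le\omega^2$, (5.6) and (5.7) give
$$\begin{aligned}g'(y)\Big(y^2+\int_Zy^+d\nu\Big)&\le k\omega g(y)+\lambda\sin^2\alpha+\frac1a\int_Zy^+d\nu\\&\le(k+1)\omega g(y)+\int_Zg(y^+)d\nu .\end{aligned}$$
The jumps contribute $\int_Z(g(y^+)-g(y))d\nu$ to the drift of $g(y)$. Therefore $e^{((k+1)\omega+\lambda)t}g(y_t)$ is a bounded submartingale. As $g(0)=0$, it follows that
$$\frac1a\le g(1)\le e^{((k+1)\omega+\lambda)T}g(a)\,\mathbb P(K_T\ne0).$$
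For large $a$ we have $g(a)\le a^2$. Thus
$$\log\frac1{p(a)}\le\frac{T\sqrt{\lambda a}\log a}{\pi-3\epsilon}+O(\sqrt a).$$
Let $\epsilon\to0$.

*The Brownian case.* For any competitor, $K_t\exp(-\int_0^tK_sds)$ is a bounded martingale starting at $-1$. Hence $1\le ae^{aT}\,\mathbb P(K_T\ne0)$, which is the required lower bound on $p(a)$.

For the upper bound, fix $\epsilon\in(0,1)$, let $a\ge2$, and use stages of length
$$h=\frac{\epsilon(1+\epsilon)}{(1-\epsilon)a}.$$
Start with $\zeta_0=1$. In each stage, keep $\zeta$ constant for time $(1-\epsilon)h$, and then bet with probability $1/(1+\epsilon)$. If stage $i$ is entered with $\zeta>0$, then throughout that stage $\zeta\le(1+\epsilon)^i$ and
$$1+\int_0^t\zeta\,ds\ge1+\frac{(1-\epsilon)h}{\epsilon}\big((1+\epsilon)^{i-1}-1\big)\ge\frac{(1+\epsilon)^i}{a}.$$
So $K=-\zeta/(1+\int_0^\cdot\zeta\,ds)$ is a competitor, and
$$\mathbb P(K_T\ne0)\le(1+\epsilon)^{-(T/h-1)}.$$
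It follows that
$$\liminf_{a\to\infty}\frac{\log(1/p(a))}{Ta}\ge\frac{(1-\epsilon)\log(1+\epsilon)}{\epsilon(1+\epsilon)}.$$
Let $\epsilon\to0$. ∎

**Remark 5.1.** Every competitor has error $1$ at time $0$, while its mean square terminal error is at most $a^2\,\mathbb P(K_T\ne0)$. By Theorem 5.4, this terminal error can be made smaller than any negative power of $a$. A small terminal error therefore does not by itself certify an approximate solution of the Riccati equation.

## References

[1] S. Ankirchner, P. Imkeller and A. Popier, On measure solutions of backward stochastic differential equations, *Stochastic Process. Appl.* 119 (2009).

[2] J.-M. Bismut, Linear quadratic optimal stochastic control with random coefficients, *SIAM J. Control Optim.* 14 (1976).

[3] F. Delbaen, Y. Hu and X. Bao, Backward SDEs with superquadratic growth, *Probab. Theory Related Fields* 150 (2011).

[4] K. Ding, J. Wen, J. Xiong and X. Zhang, Stochastic Riccati equations with jumps for indefinite linear-quadratic control: a stochastic value-flow approach, arXiv:2605.13204.

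[5] G. Fu, J. Ruf, X. Shi and Z. Q. Xu, Multi-asset liquidation in dark pools with adverse selection, arXiv:2607.27019.

[6] A. Haraux and F. B. Weissler, Non-uniqueness for a semilinear initial value problem, *Indiana Univ. Math. J.* 31 (1982).

[7] J. M. Harrison and S. R. Pliska, Martingales and stochastic integrals in the theory of continuous trading, *Stochastic Process. Appl.* 11 (1981).

[8] X. Ma, Y. Liu and Q. Meng, Recursive stochastic linear-quadratic control with indefinite weights for jump-diffusion systems with random coefficients, arXiv:2610.02530.

[9] Q. Meng, General linear quadratic optimal stochastic control problem driven by a Brownian motion and a Poisson random martingale measure with random coefficients, arXiv:1102.3295. Theorem numbers refer to the arXiv version.

[10] S. Peng, Stochastic Hamilton–Jacobi–Bellman equations, *SIAM J. Control Optim.* 30 (1992).

[11] J. Sun, J. Xiong and J. Yong, Indefinite stochastic linear-quadratic optimal control problems with random coefficients: closed-loop representation of open-loop optimal controls, *Ann. Appl. Probab.* 31 (2021).

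[12] S. Täcklind, Sur les classes quasianalytiques des solutions des équations aux dérivées partielles du type parabolique, *Nova Acta Regiae Soc. Sci. Upsaliensis* (4) 10 (1936).

[13] S. Tang, General linear quadratic optimal stochastic control problems with random coefficients: linear stochastic Hamilton systems and backward stochastic Riccati equations, *SIAM J. Control Optim.* 42 (2003).

[14] S. Tang and X. Li, Necessary conditions for optimal control of stochastic systems with random jumps, *SIAM J. Control Optim.* 32 (1994).

[15] W. M. Wonham, On a matrix Riccati equation of stochastic control, *SIAM J. Control* 6 (1968).

[16] F. Zhang, Y. Dong and Q. Meng, Backward stochastic Riccati equation with jumps associated with stochastic linear quadratic optimal control with jumps and random coefficients, *SIAM J. Control Optim.* 58 (2020); arXiv:1808.08336.
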